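\documentclass[twoside]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
{\theorembodyfont{\rmfamily}
    \newtheorem{example}[theorem]{Example}
    \newtheorem{remark}[theorem]{Remark}
}
\newenvironment{prooff}{\noindent{\em Proof.}}{$\blacksquare$\medskip}

\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\bsl}{\boldsymbol{l}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\Expec}{\mathcal{E}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\diag}{diag}

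\begin{document}

\title{Grade of Membership Analysis:\\ How Slow Can Convergence Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kovtun, Akushevich, Manton and Tolley \cite{KAMT:2004} showed that the
$K$-dimensional subspace supporting a grade of membership model is
identifiable when the moment matrix satisfies a unique completion
condition, (G3). They left open how fast this subspace can be estimated
from a sample of size $N$.

We bound the worst case from both sides. Let $K\ge4$ be known, let there
be any number of measurements with at most $\bar L$ outcomes each, and put
$\kappa=\min(K,\bar L)$. At every distribution satisfying (G3), a minimum
distance estimator has error $O(N^{-1/(2m)})$ with $m\le K^{c_2K\kappa}$.
Near some such distributions, no estimator has minimax error of smaller
order than $N^{-1/(2m)}$, with $m\ge K^{c_1K\kappa}$. Here $c_1,c_2>0$ are
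absolute constants. For large $K$, the lower bound also holds for an
identifiable conditional expectation of an individual's state.

\smallskip\noindent
{\em {\bf Keywords:} Grade of membership analysis, latent structure
analysis, moment matrix, rate of convergence, \L ojasiewicz exponent.}

\smallskip\noindent
{\em {\bf AMS subject classifications:} Primary 62H12; secondary 62C20,
14P10, 15A83.}
\end{abstract}

%=======================================================================

\section{Introduction}

Grade of membership (GoM) analysis, which goes back to
\cite{Woodbury:1974}, explains $J$ categorical measurements
$X_1,\dots,X_J$ by a hidden continuous state of the individual.

In the formulation of Kovtun, Akushevich, Manton and Tolley
\cite{KAMT:2004}, the state is the individual's vector $\beta$ of outcome
probabilities. Its distribution is arbitrary, except that it lies in an
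unknown subspace $Q$ of dimension $K$. The observable moments of $\beta$
fill part of a matrix, and a condition on the completions of this matrix,
called (G3), guarantees that they determine $Q$. Conditional expectations
of the state are then found from linear equations, provided that the
measurements left out of the condition have full rank on $Q$.

Section 8 of \cite{KAMT:2004} proposes to substitute frequencies for the
moments, and leaves the rate of convergence as an open question. The
frequencies in a sample of size $N$ converge at rate $N^{-1/2}$, and the
method looks like linear algebra, so one might expect the same rate for
$Q$.

We show that (G3) guarantees far less, and we find how much less. Write a
rate as $N^{-1/(2m)}$, and suppose that no measurement has more than
$\bar L$ outcomes. Our main result, corollary \ref{cor:Main}, is that for
$K\ge4$ the worst exponent $m$ permitted by the assumptions of
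\cite{KAMT:2004} satisfies
\begin{equation*}
\log m \asymp K\,\min(K,\bar L)\,\log K .
\end{equation*}
The worst case is taken over all $J$. Thus $m=K^{\Theta(K)}$ for binary
measurements, and $m=K^{\Theta(K^2)}$ when the number of outcomes is
unrestricted. In the slow examples $K$ is known and correct, $\beta$ has a
density on its affine span, and all its coordinates stay away from $0$ and
$1$.

We know of no earlier bound on the rate, upper or lower, under (G3) alone.
The sequel \cite{KAMT:2005} treats almost sure identifiability and
consistency. Other work on GoM models adds assumptions, such as
Dirichlet memberships \cite{Gu:2023} or pure individuals \cite{Chen:2024}.
Rates of the form $N^{-1/(2m)}$ are familiar from models with singular
information \cite{Rotnitzky:2000}. They also occur in strongly identifiable
finite mixtures, where they are caused by superfluous components and $m$ is
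linear in their number \cite{Heinrich:2018}. Exponentially large exponents
are known in error bounds for linear matrix inequalities \cite{Sturm:2000}.

Several tools are borrowed. The upper bound uses an inequality of Basu and
Mohammad-Nezhad \cite{Basu:2024}. The lower bound starts from the standard
chain of equations $z_{i+1}=z_i^q$ (see \cite{Kollar:1999,Basu:2024}). Our
task is to fit a chain with about $K\min(K,\bar L)$ links, with $q$ a
positive power of $K$, into a moment matrix of rank $K$. For this we use
the induced matchings of Alon, Moitra and Sudakov \cite{Alon:2012}, a
random concentrator in the manner of Pinsker \cite{Pinsker:1973}, and a
code with many disjoint recovery sets, of the kind studied by Fazeli, Vardy
and Yaakobi \cite{Fazeli:2015}.

Section \ref{sec:Prelim} fixes notation, and section \ref{sec:Problem}
recalls the model and defines the exponent.

Section \ref{sec:Upper} proves the upper bound, by reducing the number of
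unknowns to one that does not depend on $J$.

Section \ref{sec:Poly} gives a way to verify (G3) and a way to prescribe
moments. It ends with a small example in which the rate $N^{-1/2}$ already
fails.

Section \ref{sec:Embed} turns linear conditions on an unknown matrix into a
GoM model, and section \ref{sec:Main} builds the conditions that give the
lower bound.

Section \ref{sec:Est} translates both bounds into statements about
estimators.

%=======================================================================

\section{Preliminaries}
\label{sec:Prelim}

\subsection{Notation}

We write $[1..n]$ for $\{1,\dots,n\}$, $\bsone_r$ for a unit coordinate
vector, and $\Lin$ for linear span. Unless marked otherwise, norms are
Euclidean for vectors and operator norms for matrices.

The orthogonal projector on a subspace $Q$ is $\Pi_Q$. The distance between
subspaces is $\delta(Q,Q')=\|\Pi_Q-\Pi_{Q'}\|\le1$. For subspaces of equal
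dimension it equals $\|(I-\Pi_{Q'})\Pi_Q\|$.

\subsection{Measurements and indices}

Measurement $j$ has outcomes $[1..L_j]$, and $|L|=\sum_jL_j$. A vector
$\beta=(\beta_{jl})\in\mbR^{|L|}$ has one {\em block} for each measurement.
The set of vectors whose blocks are all probability vectors is $\mbS^L$.

Let $\mcL^0$ be the set of integer vectors $\ell$ with
$0\le\ell_j\le L_j$, and let $\mcL$ consist of those without zeros. Put
$\beta^\ell=\prod_{j:\,\ell_j\ne0}\beta_{j\ell_j}$. If $\ell_j=0$, then
$\ell+\bsl_j$ is $\ell$ with $l$ written in place $j$. The event $X=\ell$
means that $X_j=\ell_j$ whenever $\ell_j\ne0$.

\subsection{An effective \L ojasiewicz inequality}

We say that a set {\em has degree at most $d$} if it is defined by a
quantifier-free formula in the signs of finitely many real polynomials of
degree at most $d$. The number of polynomials is not restricted.

\begin{theorem}[{\cite[Theorem 1]{Basu:2024}}]
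\label{th:Loj}
Let $d\ge2$, let $A\subseteq\mbR^n$ be compact, and let
$f_1,f_2:A\to\mbR$ be continuous. Suppose that $A$ and the graphs of
$f_1,f_2$ have degree at most $d$, and that $f_2$ vanishes wherever $f_1$
does. Then $|f_2|^\nu\le C|f_1|$ on $A$ for some $C$ and some
$\nu\le(8d)^{2(n+7)}$.
\end{theorem}

%=======================================================================

\section{The Problem}
\label{sec:Problem}

Let $\mu$ be the distribution of a random vector $\beta\in\mbS^L$, and let
$Q(\mu)$ be the smallest linear subspace of measure one. The first two
assumptions of \cite{KAMT:2004} are:

\begin{enumerate}
\item[(G1)] Given $\beta$, the measurements are independent, and $X_j=l$
    with probability $\beta_{jl}$.
\item[(G2)] The subspace $Q(\mu)$ has dimension $K$.
\end{enumerate}

We assume (G1) throughout. The probability of $X=\ell$ is then
$M_\ell(\mu)=\int\beta^\ell\,d\mu$. We call
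$p(\mu)=(M_\ell(\mu))_{\ell\in\mcL}$ the {\em table} of $\mu$. Every
$M_\ell$ is a sum of entries of the table.

The {\em moment matrix} has rows $jl$ and columns
$\ell\in\mcL^0\setminus\mcL$. Its entry is $M_{\ell+\bsl_j}$ if $\ell_j=0$,
and is unknown otherwise. A {\em completion} assigns arbitrary real values
to the unknown entries. The {\em natural} completion has columns
$\int\beta\,\beta^\ell\,d\mu\in Q(\mu)$. The third assumption is:

\begin{enumerate}
\item[(G3)] There is a set $\mcK$ of columns on which all completions of
    rank at most $K$ agree, and these completed columns have rank $K$.
\end{enumerate}

Its role is the following fact, which is the core of
\cite[Theorem 7.5]{KAMT:2004}.

\begin{proposition}
\label{prop:Unique}
Let $\mu$ satisfy (G2) and (G3). A subspace of dimension at most $K$ that
contains all columns of some completion is equal to $Q(\mu)$.
\end{proposition}

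\begin{prooff}
This completion agrees with the natural one on $\mcK$, and the columns in
$\mcK$ span $Q(\mu)$.
\end{prooff}

Let $\mcM_K$ be the set of all probability measures on $\mbS^L$ with
$\dim Q(\mu)\le K$. The {\em exponent} $m(\mu_0)$ of $\mu_0\in\mcM_K$ is
the infimum of the numbers $m\ge1$ such that, for some constant $C$,
\begin{equation}
\label{eq:Modulus}
\delta\big(Q(\mu),Q(\mu_0)\big)^m\le C\,\|p(\mu)-p(\mu_0)\|
\qquad\text{for all }\mu\in\mcM_K .
\end{equation}
An error $N^{-1/2}$ in the table then causes an error of order at most
$N^{-1/(2m)}$ in the subspace.

We study $m^*(K,\bar L)$, the supremum of $m(\mu_0)$ over all $J$, all
$L_1,\dots,L_J\le\bar L$, and all $\mu_0$ satisfying (G1)--(G3). We write
$\kappa=\min(K,\bar L)$.

The individual scores of \cite{KAMT:2004} are the coordinates of
$\Expec(\beta\mid X=\ell)$ in a basis of $Q$, where $\Expec$ denotes
expectation. We work with this vector itself, so that no basis has to be
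chosen.

%=======================================================================

\section{Upper bound for the exponent}
\label{sec:Upper}

In this section $\mu_0$ satisfies (G1)--(G3), $Q_0=Q(\mu_0)$, and the
columns of $\Lambda_0$ are an orthonormal basis of $Q_0$. For
$\mu\in\mcM_K$ we put $\varepsilon=\|p(\mu)-p(\mu_0)\|$. Constants may
depend on $\mu_0$ and $L$, but not on $\mu$.

The matrix $S(\mu)=\int\beta\beta^Td\mu$ has column space $Q(\mu)$. The
entries of its off-diagonal blocks are among the moments $M_\ell(\mu)$.

\begin{proposition}
\label{prop:Gap}
There are $\varepsilon_0,c_0>0$ such that all eigenvalues of
$\Lambda_0^TS(\mu)\Lambda_0$ are at least $c_0$ when
$\varepsilon\le\varepsilon_0$.
\end{proposition}

\begin{prooff}
The set $\mcM_K$ is weakly compact, because the bound on the rank of
$S(\mu)$ is a closed condition. If the claim failed, some limit
$\mu\in\mcM_K$ would have the same table as $\mu_0$, with
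$\Lambda_0^TS(\mu)\Lambda_0$ singular. But proposition \ref{prop:Unique}
gives $Q(\mu)=Q_0$, and $S(\mu)$ is positive definite on $Q(\mu)$.
\end{prooff}

For each $j$, fix a subspace $V_j$ of the $j^\text{th}$ block that has
dimension $\min(L_j,2K)$ and contains the projection of $Q_0$ on that
block.

\begin{proposition}
\label{prop:Reduce}
For every $\mu\in\mcM_K$ there are a block-diagonal orthogonal matrix $R$
fixing $Q_0$ pointwise, indices $j_1,\dots,j_{2K}$, signs $\sigma_i$, and
vectors $z_i\in V_{j_i}$ of norm at most $1$, such that
\begin{equation*}
R\,S(\mu)R^T=S(\mu_0)+\sum_{i=1}^{2K}\sigma_iz_iz_i^T+O(\varepsilon).
\end{equation*}
\end{proposition}

\begin{prooff}
The projections of $Q_0$ and $Q(\mu)$ on block $j$ together span at most
$2K$ dimensions. So some orthogonal map of this block fixes the first
projection pointwise and takes the second into $V_j$. These maps form $R$.

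Let $D$ be the block-diagonal part of $RS(\mu)R^T-S(\mu_0)$. The remaining
part is $O(\varepsilon)$, since $RS(\mu_0)R^T=S(\mu_0)$. The whole
difference has rank at most $2K$. Hence all but the $2K$ largest singular
values of $D$ are $O(\varepsilon)$.

Block $j$ of $D$ is symmetric, has norm at most $1$, and has its column
space in $V_j$. Diagonalize each block and keep the $2K$ terms of largest
absolute value, adding zero terms if necessary.
\end{prooff}

\begin{theorem}
\label{th:Upper}
Let $\mu_0$ satisfy (G1)--(G3), and let all $L_j\le\bar L$. Then
(\ref{eq:Modulus}) holds with $m=2\,(16K+16)^{8K\kappa+14}$.
\end{theorem}

\begin{prooff}
We may assume $\varepsilon\le\varepsilon_0$. There are finitely many
choices of the $j_i$ and $\sigma_i$, so we fix one. The vector
$z=(z_1,\dots,z_{2K})$ then ranges over a product $A$ of unit balls, of
total dimension $n\le4K\kappa$. Put $H=\sqrt J/c_0$, and define
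\begin{align*}
\Lambda(z)&=\Big(S(\mu_0)+\sum_i\sigma_iz_iz_i^T\Big)\Lambda_0,\\
f_1(z)&=\max_{\ell\in\mcL^0\setminus\mcL}\ \min_{\|h\|_\infty\le H}\
    \max_{jl:\,\ell_j=0}
    \big|(\Lambda(z)h)_{jl}-M_{\ell+\bsl_j}(\mu_0)\big|,\\
f_2(z)&=\|(I-\Pi_{Q_0})\Lambda(z)\|_F^2 ,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. Both functions are continuous.
If $f_1(z)=0$, the column space of $\Lambda(z)$ contains the columns of a
completion, and so $f_2(z)=0$ by proposition \ref{prop:Unique}.

Next we bound the degrees. The polynomial $f_2$ has degree at most $4$. For
fixed $\ell$, the minimum in $f_1$ is the value of a linear program in
$K+1$ variables, namely $h$ and a bound on the residuals. This value is
attained at a vertex. The augmented matrix of the program has $K$ columns
that are quadratic in $z$ and two constant columns, so its minors have
degree at most $2K$. By Cramer's rule, the signs of these minors decide
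which sets of $K+1$ constraints define feasible vertices, and the objective
at such a vertex is a ratio of two minors.

The value is at most $y$ if and only if some feasible vertex has objective
at most $y$. It is at least $y$ if and only if all of them have objective
at least $y$. So the graph of $f_1$ has degree at most $2K+1$. Theorem
\ref{th:Loj} with $d=2K+2$ gives $f_2^{m/2}\le Cf_1$ on $A$.

Now take $R$ and $z$ from proposition \ref{prop:Reduce}, and put
\begin{equation*}
\Lambda=RS(\mu)R^T\Lambda_0=\Lambda(z)+O(\varepsilon).
\end{equation*}
Since $\Lambda_0^T\Lambda=\Lambda_0^TS(\mu)\Lambda_0$, proposition
\ref{prop:Gap} gives $\|\Lambda h\|\ge c_0\|h\|$. In particular, the
columns of $\Lambda$ are a basis of $RQ(\mu)$.

The vector $R\int\beta\,\beta^\ell d\mu$ lies in this subspace and has norm
at most $\sqrt J$. It therefore equals $\Lambda h$ with $\|h\|\le H$. Its
blocks with $\ell_j=0$ are within $O(\varepsilon)$ of those of
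$\int\beta\,\beta^\ell d\mu_0$, because $R$ is block-diagonal and fixes the
latter vector. Hence $f_1(z)=O(\varepsilon)$, and
\begin{equation*}
\delta(Q(\mu),Q_0)=\delta(RQ(\mu),Q_0)
\le c_0^{-1}\|(I-\Pi_{Q_0})\Lambda\|
\le c_0^{-1}\sqrt{f_2(z)}+O(\varepsilon),
\end{equation*}
which is $O(\varepsilon^{1/m})$.
\end{prooff}

%=======================================================================

\section{Generating polynomials}
\label{sec:Poly}

\subsection{Centered moments}

Let $\beta^0$ have entries $\beta^0_{jl}=1/L_j$, and let
$T=\bigoplus_j\mbR^{L_j-1}$. The map $\iota:T\to\mbR^{|L|}$ appends to each
block the coordinate that makes its sum zero. All our distributions will be
laws of $\beta=\beta^0+\iota(b)$, where $b\in T$ is a small random vector
with mean zero.

Let $\mcA$ be the commutative algebra generated by variables $x_{jl}$,
$l<L_j$, subject to $x_{jl}x_{jl'}=0$ for all $j,l,l'$, including $l=l'$.
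It has a basis of monomials $x^\ell$ with all $\ell_j<L_j$. We identify $T$
with the linear forms in $\mcA$. The {\em generating polynomial} of $b$ is
\begin{equation*}
P=\Expec\exp(b)=\sum_\ell\Expec(b^\ell)\,x^\ell .
\end{equation*}
The table is a linear function of $P$ with rational coefficients.

We say that $F=\sum F_\ell x^\ell\in\mcA$ {\em fits} a subspace
$U\subseteq T$ if, for every monomial $x^\ell$, there is $u\in U$ with
$u_{jl}=F_{\ell+\bsl_j}$ whenever $\ell_j=0$. We call $u$ a {\em column of
$F$ at $x^\ell$}. The polynomials that fit a given $U$ form a linear space.

\subsection{A criterion for (G3)}

The unknown blocks of a completion need not have the correct sums.
Condition (b) below deals with this.

\begin{proposition}
\label{prop:Criterion}
Let $b$ have mean zero, and let its support span a subspace $U$ of
dimension $K-1\ge1$. Suppose that:
\begin{enumerate}
\item[(a)] $P$ fits no subspace of dimension at most $K-1$ other than $U$;
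\item[(b)] there is a measurement $j_*$ such that, for every $j$, no
    nonzero vector of $U$ vanishes outside the blocks $j$ and $j_*$.
\end{enumerate}
Then the law of $\beta$ satisfies (G2) and (G3).
\end{proposition}

\begin{prooff}
The support of $\beta$ spans $Q=\mbR\beta^0\oplus\iota(U)$, which gives
(G2). Let $Q'$ be the column space of a completion of rank at most $K$. The
column $\ell=0$ shows that $\beta^0\in Q'$.

Write $s_j(y)$ for the sum of block $j$ of $y$. Define
$\rho:\mbR^{|L|}\to T$ by $\rho(y)_{jl}=y_{jl}-s_j(y)/L_j$. Then
$\rho(\beta^0)=0$ and $\rho(\beta)=b$.

The monomial $b^\ell$ is a linear combination of monomials $\beta^{\ell'}$
that involve only measurements with $\ell_j\ne0$. So $Q'$ contains a vector
that agrees with $\Expec(\beta\,b^\ell)$ on all other blocks. It follows
that $P$ fits $\rho(Q')$. This space has dimension at most $K-1$, so it
equals $U$ by (a).

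Let $\Sigma$ be the covariance matrix of $b$. Let $y^{jl}\in Q'$ be the
vector just obtained for the monomial $b_{jl}$. It agrees with
$\iota(\Sigma\bsone_{jl})$ outside block $j$, so
$\rho(y^{jl})=\Sigma\bsone_{jl}$ by (b).

Fix a measurement $i$. The vectors $\Sigma\bsone_{jl}$ with
$j\notin\{i,j_*\}$ span $U$. Indeed, if $u\in U$ is orthogonal to them,
then $\Sigma u=0$ by (b), and so $u=0$. Hence $\beta^0$ and the
corresponding $y^{jl}$ span $K$ dimensions, that is, all of $Q'$. The
functional $s_i-s_{j_*}$ vanishes on each of them.

Thus all block sums of any $y\in Q'$ are equal, and
$y=s_{j_*}(y)\beta^0+\iota\rho(y)$. This proves $Q'=Q$.

Let $\mcK$ consist of the columns $\ell$ with at most one nonzero entry.
They span $Q$, since $\beta^0$ and the $y^{jl}$ are combinations of them.
Two completions of such a column differ by a vector of $Q$ confined to one
block. This vector lies in $\iota(U)$, so it is zero by (b).
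\end{prooff}

\subsection{Prescribing moments}

Let $\lambda_1,\dots,\lambda_{K-1}$ be a basis of $U$, and let
$b=\sum_ig_i\lambda_i$, where $g$ is uniform on $[-\gamma,\gamma]^{K-1}$.
We take $\gamma$ so small that all coordinates of $\beta$ are positive, and
we put $\sigma^2=\gamma^2/3$. We call this the {\em uniform model} with
basis $\lambda$.

\begin{proposition}
\label{prop:Adjust}
Let $W$ be a polynomial in $K-1$ variables whose terms have degrees between
$3$ and $J$. If its coefficients are small enough, in terms of $K$, $J$ and
$\gamma$ only, then the density of $g$ can be multiplied by a function with
values in $[\frac12,\frac32]$ so that $P$ changes to $P+W(\lambda)$. The
mean, covariance and support of $b$ do not change.
\end{proposition}

\begin{prooff}
Write $W=\sum_vW_vz^v$, with multi-indices $v$. The monomials $g^v$,
$|v|\le J$, have a nonsingular Gram matrix. So there is a polynomial
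$\psi$, depending linearly on $W$, with $\Expec(\psi(g)g^v)=v!\,W_v$ for
$|v|\le J$. For small $W$ we have $|\psi|\le\frac12$ on the cube. Multiply
the density by $1+\psi$, and use
$\exp(b)=\sum_{|v|\le J}g^v\lambda^v/v!$.
\end{prooff}

\begin{example}
\label{ex:Small}
We show that $m^*(K,2)\ge2$ for all $K\ge4$. First take $K=4$ and six
binary measurements. This size is suggested by factor analysis, where six
variables can have two isolated three-factor solutions \cite{Wilson:1939}.

Let $\Omega$ be the $3\times3$ matrix with all entries $\frac13$. Put
$\Phi=I+\Omega$ and $H=I-2\Omega$. These matrices commute, and $H^2=I$. For
small $t$, let
\begin{gather*}
\Lambda_t=\begin{pmatrix}(\Phi+tI)^{1/2}\\
                         \Phi H(\Phi+tI)^{-1/2}\end{pmatrix},\\
\Lambda_t\Lambda_t^T=
\begin{pmatrix}\Phi+tI&\Phi H\\
               \Phi H&\Phi-tI+t^2(\Phi+tI)^{-1}\end{pmatrix}.
\end{gather*}
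The column space $U_t$ of $\Lambda_t$ is the graph of
$\Phi H(\Phi+tI)^{-1}$, so its distance from $U_0$ has order $|t|$. Let
$\mu_0$ be the uniform model with basis $\Lambda_0$.

All minors of $H$ are nonzero. So, for small $t$, any three coordinates are
linearly independent on $U_t$. This gives condition (b) of proposition
\ref{prop:Criterion}.

For (a), it suffices to show that $\Lambda_0\Lambda_0^T+\diag(a,c)$, with
$a,c\in\mbR^3$, has rank at most $3$ only if $a=c=0$. The Schur complement
of the lower left block must vanish:
\begin{equation*}
\diag(a)H+H\diag(c)+\diag(a)H\Phi^{-1}\diag(c)=0 .
\end{equation*}
Since $H\Phi^{-1}=I-\frac32\Omega$, this says that
\begin{equation*}
a_i+c_i+\tfrac32a_ic_i=0,\qquad a_i+c_j+\tfrac34a_ic_j=0\quad(i\ne j).
\end{equation*}
If one unknown is zero, all are. Otherwise $1/a_1+1/a_2+1/c_1+1/c_2$ would
equal both $-3$ and $-\frac32$. So $\mu_0$ satisfies (G1)--(G3).

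Now pass to the uniform model with basis $\Lambda_t$. The coefficients of
$P$ change by $O(t^2)$ in degree $2$, by $O(t)$ in degrees $4$ and $6$, and
not at all in other degrees. Any set of $n\ge4$ coordinates is the exact
support of a vector $u\in U_t$ that depends continuously on $t$. The power
$u^n$ is a nonzero multiple of the corresponding monomial. So proposition
\ref{prop:Adjust} removes the changes in degrees $4$ and $6$. We obtain
$\mu_t\in\mcM_4$ with $p(\mu_t)-p(\mu_0)=O(t^2)$, while
$\delta(Q(\mu_t),Q(\mu_0))$ has order $|t|$.

For $K>4$, add $K-4$ triples of binary measurements. Give each triple its
own independent coordinate of $g$, with the sum of its three variables as
basis vector. Each triple adds a diagonal block of ones to
$\Lambda_0\Lambda_0^T$. The off-diagonal entries of this block have exactly
one completion of rank one and none of rank zero, so (a) still holds. So
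does (b).
$\blacksquare$
\end{example}

%=======================================================================

\section{From linear conditions to distributions}
\label{sec:Embed}

Let $B$ divide $k$. Let $\mcY$ be the space of block-diagonal $k\times k$
matrices with $B\times B$ blocks, not necessarily symmetric. Consider a
space $Z=\mbR^k\oplus\mbR^k\oplus\mbR^h$, whose three groups of coordinates
we call {\em outputs}, {\em inputs} and {\em auxiliary coordinates}. For
$Y\in\mcY$, put
\begin{equation*}
\Gamma(Y)=\{(Y\xi,\xi,0)\mid\xi\in\mbR^k\}.
\end{equation*}

Fix vectors $\pi_1,\dots,\pi_e\in Z$, $e\ge1$, none of which lies in any
$\Gamma(Y)$. We call them {\em probes}. A {\em test} is a pair $(\mcS,v)$
with $\mcS\subseteq[1..e]$ and $v\in\mbR^k\oplus\mbR^k\oplus0$. The matrix
$Y$ {\em passes} the test if
\begin{equation}
\label{eq:Test}
v=(Y\xi,\xi,0)+\sum_{i\in\mcS}\alpha_i\pi_i
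\qquad\text{for some }\xi\text{ and }\alpha.
\end{equation}

We consider finitely many tests whose sets $\mcS$ are fixed and whose
vectors $v$ are affine functions of $t^m$. We assume that there is a
continuous family of symmetric matrices $Y_t\in\mcY$, with $Y_0=0$, such
that for $t$ near zero:

\begin{enumerate}
\item[(T1)] $Y_t$ is the only matrix in $\mcY$ that passes all the tests.
\item[(T2)] For $Y=Y_t$, the vectors $\xi$ and $\alpha$ in (\ref{eq:Test})
    can be chosen bounded in $t$.
\end{enumerate}

The point of the next theorem is that the dimension needed depends on the
number of probes, but not on the number of tests.

\begin{theorem}
\label{th:Embed}
Assume (T1) and (T2), and let $K\ge k+2e+2$. Then there are measurements
with at most $B+1$ outcomes, and distributions $\mu_t$ for $t$ near zero,
such that:
\begin{enumerate}
\item[(a)] $p(\mu_t)=p^0+t^mp^1$, and all entries of $p^0$ are positive;
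\item[(b)] every $\mu_t$ satisfies (G1)--(G3) with dimension $K$;
\item[(c)] $\delta(Q(\mu_t),Q(\mu_0))\ge c\|Y_t\|$ for some $c>0$;
\item[(d)] for each position $(r,s)$ in a diagonal block, some conditional
    expectation $\Expec(\beta_{jl}\mid X_j=l')$ is a fixed nonconstant
    affine function of $(Y_t)_{rs}$.
\end{enumerate}
\end{theorem}

\begin{prooff}
{\em Core measurements.}
For each diagonal block take two measurements with $B+1$ outcomes. Denote
the variables of the first measurements of these pairs by
$x'_1,\dots,x'_k$, and those of the second by $x''_1,\dots,x''_k$. For each
probe take two binary measurements, with variables $a_i$ and $a'_i$. We
also allow some extra binary measurements.

All these form the {\em core}, and their variables span a space $T_c$.
Define a linear map $\varphi:T_c\to Z$ by
\begin{equation*}
\varphi(x'_r)=(\bsone_r,0,0),\quad
\varphi(x''_r)=(-\bsone_r,\bsone_r,0),\quad
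\varphi(a_i)=\varphi(a'_i)=\pi_i,
\end{equation*}
and send each extra variable to $\pi_1$. Without extra variables,
$\dim\ker\varphi\le2e$, and each of them adds one to this dimension. Choose
their number so that $\dim\ker\varphi=K-2-k$. Then
\begin{equation*}
U(Y)=\varphi^{-1}(\Gamma(Y))
=\ker\varphi\oplus\{((I+Y)\xi)\cdot x'+\xi\cdot x''\mid\xi\in\mbR^k\}
\end{equation*}
has dimension $K-2$.

For small $t$, the matrix $A=I+Y_t$ is positive definite. Since also no
probe lies in $\Gamma(Y_t)$, we have:
\begin{equation}
\label{eq:NoSingle}
\text{no nonzero vector of $U(Y_t)$ is confined to one measurement.}
\end{equation}
As a basis of $U(Y_t)$ we take a fixed basis of $\ker\varphi$ together with
\begin{equation*}
\lambda_r=(A^{1/2}\bsone_r)\cdot x'+(A^{-1/2}\bsone_r)\cdot x'',
\qquad r\in[1..k].
\end{equation*}
Each $\lambda_r$ involves only the two measurements of its block. Summing
over the indices of one block, and using the symmetry of $A$, we get
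\begin{equation}
\label{eq:Squares}
\sum_r\lambda_r^2=2\sum_rx'_rx''_r .
\end{equation}

{\em Polynomials to be imposed.}
Let $F_1,\dots,F_R$ be the following list:
\begin{enumerate}
\item[(i)] the chosen basis of $\ker\varphi$;
\item[(ii)] the polynomial $\sum_{r=1}^kx'_rx''_r$;
\item[(iii)] for each test, $\hat v\prod_{i\in\mcS}a_ia'_i$, where $\hat v$
    is the linear form in $x',x''$ with $\varphi(\hat v)=v$.
\end{enumerate}
Each of these is a polynomial in the basis of $U(Y_t)$, with no constant
term and with coefficients bounded in $t$. For (ii) this follows from
(\ref{eq:Squares}). In (iii), since $a_i^2=0$, we may replace $\hat v$ by
$\hat v-\sum_{i\in\mcS}\alpha_ia_i$. This vector lies in $U(Y_t)$, and it
is bounded by (T2). Also $a_ia'_i=-\frac12(a_i-a'_i)^2$, and
$a_i-a'_i\in\ker\varphi$.

{\em The distributions.}
Add $R+1\ge3$ binary measurements, called {\em tags}, with variables
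$y_1,\dots,y_{R+1}$. Put $y=\sum y_i$ and $U_t=U(Y_t)\oplus\mbR y$, and add
$y$ to the basis. The generating polynomial of the uniform model is a
product $P_{\rm tag}P_{\rm core}$. It does not depend on $t$. Indeed, only
the $\lambda_r$ vary, and by (\ref{eq:Squares}) those of one block
contribute the factor $1+\sigma^2\sum x'_rx''_r$, as all products of three
of them vanish.

For a small fixed $\eta>0$, proposition \ref{prop:Adjust} gives
distributions $\mu_t$ with generating polynomials
\begin{equation*}
P_t=P_{\rm tag}P_{\rm core}+\eta\sum_{n=1}^R\frac{y^{n+1}}{(n+1)!}\,F_n .
\end{equation*}
This is an affine function of $t^m$, and all coordinates of $\beta$ are
positive. So (a) holds.

The covariance of the first measurement $j$ of a pair is the corresponding
block of $\sigma^2A$. If its outcomes $l,l'$ correspond to $r,s$, then
\begin{equation}
\label{eq:Score}
\Expec(\beta_{jl}\mid X_j=l')=\frac1{B+1}+(B+1)\,\sigma^2\,(I+Y_t)_{rs},
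\end{equation}
which proves (d).

For (c), apply in turn the map $\rho$ from the proof of proposition
\ref{prop:Criterion}, the projection on $T_c$, the map $\varphi$, and the
projection on the outputs. This fixed linear map vanishes on $Q(\mu_0)$,
and it takes $\iota((A\xi)\cdot x'+\xi\cdot x'')\in Q(\mu_t)$ to $Y_t\xi$.

{\em Verification of (G3).}
We use proposition \ref{prop:Criterion}. Its condition (b) holds when $j_*$
is a tag, by (\ref{eq:NoSingle}) and because $y$ involves at least three
measurements. For its condition (a), suppose that $P_t$ fits $U'$, with
$\dim U'\le K-1$. Let $U''$ be the projection of $U'$ on $T_c$.

Expand $P_t$ in the tag variables. By definition, every coefficient fits
$U''$. The coefficient of $1$ is $P_{\rm core}$, and that of
$y_1\cdots y_{n+1}$ is $\eta F_n$ plus a multiple of $P_{\rm core}$. So
every $F_n$ fits $U''$.

A column of $P_t$ at $y_i$ vanishes on the core and equals $\sigma^2$ on
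the other tags. Thus the projection $U'\to U''$ has a nonzero kernel, and
$\dim U''\le K-2$.

The polynomials (i) show that $\ker\varphi\subseteq U''$. The columns of
(ii) at $x'_r$ show that $U''$ contains vectors
$((I+Y)\bsone_r)\cdot x'+x''_r$, $r\in[1..k]$, for some $Y\in\mcY$.
Comparing dimensions gives $U''=U(Y)$. A column of (iii) at
$\prod_{i\in\mcS}a_ia'_i$ is $\hat v$ plus a combination of the $a_i,a'_i$
with $i\in\mcS$. Applying $\varphi$ to it shows that $Y$ passes the test.
Hence $Y=Y_t$ by (T1).

The kernel of $U'\to U''$ is therefore a line. For every $i$, the tag
coordinates of its generator other than the $i^\text{th}$ are equal. So
this line is $\mbR y$.

Finally, a column of $P_t$ at a core variable vanishes on the tags, so it
lies in both $U'$ and $U(Y_t)$. By (\ref{eq:NoSingle}), it is the
corresponding column of the covariance matrix. These columns span $U(Y_t)$.
Thus $U'=U_t$.
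\end{prooff}

%=======================================================================

\section{Main construction}
\label{sec:Main}

A matrix in $\mcY$ has $kB$ free entries. We want a fixed fraction of them
to form a chain $z_{i+1}=z_i^q$, using only $O(k)$ probes.

In this section $k$ is larger than an absolute constant, $k/B$ is even, and
$q$ is an odd prime with $k^{1/100}\le q\le2k^{1/100}$. We divide the
diagonal blocks into two equal {\em halves}.

\subsection{Selecting a submatrix}

The same few probes can be made to examine any small submatrix of $Y$.

\begin{proposition}
\label{prop:Switch}
For $i=1,2,3$, let $\mcN_i$ be a linear subspace of
$\mbR^{w_i}\oplus\mbR^{w_i}$, where $w_i\le k^{1/4}$. There is a family of
at most $20k$ probes with the following property. Choose $i$, a list of
$w_i$ distinct rows, and a list of $w_i$ distinct columns, and let $Y'$ be
the resulting submatrix of $Y$. Then, for every $v'$, the condition
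\begin{equation}
\label{eq:Meet}
(Y'\xi',\xi')\in v'+\mcN_i\quad\text{for some }\xi'
\end{equation}
is equivalent to a test $(\mcS,v)$, where $v$ is linear in $v'$ and $\mcS$
does not depend on $v'$.
\end{proposition}

\begin{prooff}
Call the $2k$ outputs and inputs {\em terminals}, and put $w=\max w_i$. The
auxiliary coordinates are $h_0=\lceil\sqrt k\,\rceil$ {\em junctions} and
$2w$ {\em ports}. Regard each $\mcN_i$ as a subspace on $2w_i$ of the
ports.

Join each terminal to eight junctions, chosen independently and uniformly.
The probability that, for some $n\le2w$, some $n$ terminals have fewer than
$n$ neighbours is at most
\begin{equation*}
\sum_{n=1}^{2w}(2k)^nh_0^n\,(n/h_0)^{8n}
\le\sum_{n\ge1}(512\,h_0/k)^n<1 .
\end{equation*}
Fix a choice for which this does not happen. By Hall's theorem, any set of
at most $2w$ terminals can be matched to distinct junctions. Join also
every junction to every port.

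The probes are the differences $\bsone_u-\bsone_{u'}$ along all these
edges, the $k$ unit vectors of the outputs, and a basis of each $\mcN_i$.
There are at most $20k$ of them, and none lies in any $\Gamma(Y)$.

Connect the selected outputs (rows) and inputs (columns) to their ports by
disjoint paths of length two. Let $\mcS$ consist of the edges of these
paths, the unselected outputs, and the basis of $\mcN_i$. Let $v$ be $v'$
placed on the selected terminals.

In the quotient of $Z$ by the first two kinds of probes in $\mcS$, each
selected terminal equals its port, and the other outputs vanish. The ports,
the unused junctions and the unselected inputs form a basis of this
quotient. So (\ref{eq:Test}) holds for some $\alpha$ exactly when $\xi$
vanishes on the unselected inputs and its remaining part $\xi'$ satisfies
(\ref{eq:Meet}).
\end{prooff}

Suppose that $Y'$ is diagonal, with entries $z_a$. Write $\zeta=Y'\xi'$, so
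that $\zeta_a=z_a\xi'_a$. Then (\ref{eq:Meet}) can express three types of
equations.

\begin{enumerate}
\item[(E1)] $z_1=\tau$. Take the single point $\zeta_1=\tau$, $\xi'_1=1$.
\item[(E2)] $z_1+\dots+z_{q+1}=0$. Take the affine subspace on which all
    $\xi'_a=1$ and $\sum_a\zeta_a=0$.
\item[(E3)] $z_0+\prod_{i=1}^q\sum_{a\in D_i}z_a=0$, where $D_1,\dots,D_q$
    partition $[1..q^2]$ into sets of size $q$. Take the affine subspace
    given by
    \begin{gather*}
    \xi'_a=1\quad(a\in\{0\}\cup D_1),\qquad
    \xi'_a=\sum_{a'\in D_i}\zeta_{a'}\quad(a\in D_{i+1},\ i<q),\\
    \zeta_0+\sum_{a\in D_q}\zeta_a=0 .
    \end{gather*}
\end{enumerate}

In each case $\xi'$ is a polynomial in $z$. The coefficients $\alpha$ can
be taken to be a fixed linear function of $v-(Y\xi,\xi,0)$. Thus (T2) holds
for any bounded family of solutions.

\subsection{Many diagonal submatrices}

We need a pattern of zeros that leaves many entries of $Y$ free, and yet
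makes the selected submatrices diagonal. A set $I$ of positions is
{\em induced} in a set $\mcP\supseteq I$ if $(r,s')\notin\mcP$ for any two
distinct members $(r,s),(r',s')$ of $I$. Such positions lie in distinct
rows and distinct columns. If $Y$ vanishes outside $\mcP$, they form the
diagonal of a diagonal submatrix.

\begin{proposition}
\label{prop:Match}
There is a family of disjoint sets of $2q^2$ positions each, lying on or
above the diagonal and inside the diagonal blocks, such that:
\begin{enumerate}
\item[(a)] each set lies in one half, and the two halves contain equally
    many sets;
\item[(b)] the sets contain at least $kB/1024$ positions in all;
\item[(c)] each set is induced in $\mcP$, the union of all the sets and
    their transposes.
\end{enumerate}
\end{proposition}

\begin{prooff}
It suffices to find such sets in one half, of sizes at least $2q^2$ and of
total size at least $kB/1024$. We then cut them into pieces of size $2q^2$,
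discarding at most half of the positions, and copy the result to the other
half.

Suppose that $B\le\sqrt k$. A half has at least $\sqrt k/2\ge2q^2$ blocks.
For each position on or above the diagonal of a block, take its copies in
all blocks of the half. These sets are induced, and their total size is
$k(B+1)/4$.

For $B>\sqrt k$ we use a variant of the construction in
\cite[Section 2.2]{Alon:2012}. Choose $n$ with $B/16<8^n\le B/2$. In each
block, index the first $8^n$ rows and the last $8^n$ columns by words in
$[1..8]^n$. Keep the positions $(r,s)$ for which $r$ and $s$ agree in at
most $n/4$ places. The mean number of agreements is $n/8$, so at least half
of these positions are kept. This gives at least $B^2/512$ positions in a
block, and $kB/1024$ in the half.

Let $\mcC$ be a maximal binary linear code of length $n$ whose nonzero
words have weight greater than $n/4$. Every binary word is within distance
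$n/4$ of $\mcC$, and a ball of that radius has at most $2^{5n/6}$ words.
Hence
\begin{equation*}
|\mcC|\ge2^{n/6}\ge(\sqrt k/16)^{1/18}\ge2q^2 .
\end{equation*}

A word $c\in\mcC$ acts on the kept positions of a block: it takes $(r,s)$
to $(r^c,s^c)$ by exchanging $r_i$ and $s_i$ wherever $c_i=1$. If
$c\ne c'$, then $r^c$ and $s^{c'}$ agree wherever $c$ and $c'$ differ, so
$(r^c,s^{c'})$ is not kept. Thus the orbits have $|\mcC|$ elements and are
induced. The transposed positions lie in the opposite corner of the block
and do not interfere.
\end{prooff}

\subsection{The system of equations}

Equation (E3) uses each entry only once. Forming $z^q$ from $q$ copies of
$z$ would shorten the chain by a factor $q$, and would give an exponent of
only $2^{O(kB)}$. Instead, we express each unknown in $q$ ways through
disjoint sets of other entries, and we let all unknowns share these
entries. This is the property of the codes in \cite{Fazeli:2015}.

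Label the $2q^2$ positions of each set in proposition \ref{prop:Match} by
the $q^2$ points and the $q^2$ nonvertical lines of a separate copy of the
affine plane over the field with $q$ elements. Each such line contains $q$
points. Each point lies on $q$ such lines, and no two of these meet again.

Let $n\ge kB/2048$ be the total number of points. Enumerate them as
$\theta_1,\dots,\theta_n$, alternating between the halves, and put
$m=q^{n-1}$. Consider the following system for $Y\in\mcY$, in which
$\Theta$ ranges over the lines:
\begin{equation}
\label{eq:System}
\begin{cases}
Y_{rs}=0, & (r,s)\notin\mcP,\\[3pt]
Y_\Theta+\sum_{\theta\in\Theta}Y_\theta=0, & \text{all }\Theta,\\[3pt]
Y_{\theta_{i+1}}+\prod_{\Theta\ni\theta_i}
  \Big(Y_\Theta+\sum_{\theta\in\Theta\setminus\{\theta_i\}}Y_\theta\Big)=0,
  & i\in[1..n-1],\\[3pt]
Y_{\theta_n}=t^m.
\end{cases}
\end{equation}

\begin{proposition}
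\label{prop:System}
The system (\ref{eq:System}), imposed on both $Y$ and $Y^T$, is equivalent
to a set of tests with at most $20k$ probes. These tests satisfy (T1) and
(T2), with $(Y_t)_{\theta_1}=t$.
\end{proposition}

\begin{prooff}
The first and last groups have type (E1), and $t$ enters only through
$\tau=t^m$. An equation of the second group involves distinct positions of
one induced set. An equation of the third group involves distinct positions
of one induced set and one position in the other half. So, once the first
group holds, the corresponding submatrices are diagonal, and these
equations have types (E2) and (E3). The same is true for $Y^T$, because
$\mcP$ is symmetric.

By the second group, every factor in the third equals $-Y_{\theta_i}$.
Since $q$ is odd, $Y_{\theta_{i+1}}=Y_{\theta_i}^q$. The last equation
becomes $Y_{\theta_1}^m=t^m$, and $m$ is odd, so $Y_{\theta_1}=t$. Hence
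$Y_{\theta_i}=t^{q^{i-1}}$, and the second group determines the $Y_\Theta$.
The equations for $Y^T$ give the same values in the transposed positions.
Conversely, these values satisfy the system. The solution $Y_t$ is
symmetric and polynomial in $t$, and $Y_0=0$.
\end{prooff}

\begin{theorem}
\label{th:Lower}
There are absolute constants $K_0$ and $c_1>0$ with the following property.
For all $K\ge K_0$ and $\bar L\ge2$, there are an integer
$m\ge K^{c_1K\kappa}$, measurements with at most $\bar L$ outcomes, and
distributions $\mu_t$ for $t$ near zero, such that:
\begin{enumerate}
\item[(a)] every $\mu_t$ satisfies (G1)--(G3) with dimension $K$;
\item[(b)] $p(\mu_t)=p^0+t^mp^1$, and all entries of $p^0$ are positive;
\item[(c)] $\delta(Q(\mu_t),Q(\mu_0))\ge c|t|$ for some $c>0$;
\item[(d)] some $\Expec(\beta_{jl}\mid X_j=l')$ is a nonconstant affine
    function of $t$.
\end{enumerate}
\end{theorem}

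\begin{prooff}
Take $B=\min(\bar L-1,\lfloor K/100\rfloor)$, and let $k$ be the largest
multiple of $2B$ not exceeding $K/50$. For large $K$ we have $k\ge K/100$,
$B\ge\kappa/200$ and $41k+2\le K$. Apply theorem \ref{th:Embed} to the
tests of proposition \ref{prop:System}. Finally,
\begin{equation*}
\log m=(n-1)\log q\ge\Big(\frac{kB}{2048}-1\Big)\frac{\log k}{100},
\end{equation*}
which is at least $c_1K\kappa\log K$.
\end{prooff}

\begin{corollary}
\label{cor:Main}
There are absolute constants $c_1,c_2>0$ such that, for all $K\ge4$ and
$\bar L\ge2$,
\begin{equation*}
K^{c_1K\min(K,\bar L)}\le m^*(K,\bar L)\le K^{c_2K\min(K,\bar L)} .
\end{equation*}
\end{corollary}

\begin{prooff}
The upper bound follows from theorem \ref{th:Upper}. For $K\ge K_0$,
substitute the $\mu_t$ of theorem \ref{th:Lower} in (\ref{eq:Modulus}) and
let $t\to0$. For $4\le K<K_0$, use example \ref{ex:Small}, and decrease
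$c_1$ so that $K_0^{c_1K_0^2}\le2$.
\end{prooff}

\begin{remark}
The construction uses $O(kB)$ tests, and hence $J=O(K\kappa)$ measurements.
In particular, the exponent $K^{\Omega(K)}$ is reached with $O(K)$ binary
measurements.
$\blacksquare$
\end{remark}

%=======================================================================

\section{Consequences for estimation}
\label{sec:Est}

Let $\hat p$ be the table of frequencies in a sample of $N$ independent
individuals. The {\em minimum distance estimator} $\hat\mu$ is any
minimizer of $\|p(\mu)-\hat p\|$ over the compact set $\mcM_K$. It uses
only $K$ and the data. Let $\mcM_K(\mu_0,N)$ be the set of $\mu\in\mcM_K$
with $\|p(\mu)-p(\mu_0)\|\le N^{-1/2}$.

\begin{theorem}
\label{th:Rates}
Let $K\ge4$ and $\bar L\ge2$, and consider measurements with at most
$\bar L$ outcomes.
\begin{enumerate}
\item[(a)] For every $\mu_0$ satisfying (G1)--(G3) there is a constant $C$
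    such that, with $m=K^{c_2K\kappa}$ and for all $N$,
    \begin{equation*}
    \sup_{\mu\in\mcM_K(\mu_0,N)}
    \Expec_\mu\,\delta\big(Q(\hat\mu),Q(\mu)\big)\le CN^{-1/(2m)} .
    \end{equation*}
\item[(b)] There are $\mu_0$ satisfying (G1)--(G3), an integer
    $m\ge K^{c_1K\kappa}$, and $c>0$ such that, for all large $N$ and every
    estimator $\hat Q$,
    \begin{equation*}
    \sup_{\mu\in\mcM_K(\mu_0,N)}
    \Expec_\mu\,\delta\big(\hat Q,Q(\mu)\big)\ge cN^{-1/(2m)} .
    \end{equation*}
\item[(c)] If $K\ge K_0$, the supremum in (b) may be restricted to
    distributions satisfying (G1)--(G3). The same lower bound then holds
    for the absolute error in estimating one conditional expectation
    $\Expec(\beta_{jl}\mid X_j=l')$.
\end{enumerate}
\end{theorem}

\begin{prooff}
(a) We have $\Expec_\mu\|\hat p-p(\mu)\|\le N^{-1/2}$ and
$\|p(\hat\mu)-p(\mu)\|\le2\|\hat p-p(\mu)\|$. So
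$\Expec_\mu\|p(\hat\mu)-p(\mu_0)\|\le3N^{-1/2}$. Apply theorem
\ref{th:Upper} to $\hat\mu$ and to $\mu$, and use the triangle inequality
and Jensen's inequality.

(b), (c) We use Le Cam's two-point method. Take the family of theorem
\ref{th:Lower} if $K\ge K_0$. Otherwise take that of example
\ref{ex:Small}, with $m=2$. All entries of $p(\mu_0)$ are positive, so the
$\chi^2$-divergence of $p(\mu_t)$ from $p(\mu_0)$ is at most $C't^{2m}$.

Put $t=aN^{-1/(2m)}$. The $\chi^2$-divergence between the laws of the two
samples is at most $\exp(C'a^{2m})-1$. For a small fixed $a>0$, their total
variation distance is therefore at most $\frac12$, and
$\mu_t\in\mcM_K(\mu_0,N)$. So the risks of any estimator at $\mu_0$ and
$\mu_t$ add up to at least half the distance between the two targets. For
the subspace, and in case (c) for the conditional expectation, this
distance is at least a positive constant times $t$.
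\end{prooff}

\begin{remark}
Part (a) extends to the conditional expectations of
\cite[Theorem 7.8(a)]{KAMT:2004}. Suppose that $M_\ell(\mu_0)>0$ and that
the coordinates $jl$ with $\ell_j=0$ have rank $K$ on $Q(\mu_0)$. For tables
near $p(\mu_0)$, the vector $\Expec(\beta\mid X=\ell)$ is the unique vector
of $Q(\mu)$ with these coordinates equal to $M_{\ell+\bsl_j}/M_\ell$. It is
bounded, and locally Lipschitz in the subspace and the table. So its value
under $\hat\mu$ has the rate in (a).
$\blacksquare$
\end{remark}

\begin{remark}
The two-step method of \cite{KAMT:2004} is linear once the columns in
$\mcK$ have been completed. The completion itself cannot always be found by
linear elimination. All fixed data in theorem \ref{th:Lower}, including
$\gamma$ and $\eta$, can be chosen rational. Let $t^m$ be the reciprocal of
a large prime. Then the table is rational, while (\ref{eq:Score}) at the
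position $\theta_1$ is an algebraic number of degree $m$, by Eisenstein's
criterion. That number is a rational multiple of an entry of a column in
$\mcK$.
$\blacksquare$
\end{remark}

%=======================================================================

\section{Conclusion}

Under (G1)--(G3), with $K$ known, the supporting subspace can always be
estimated at a polynomial rate, and the power can be bounded without
reference to the number of measurements. For $K\ge4$, corollary
\ref{cor:Main} and theorem \ref{th:Rates} determine the logarithm of the
worst exponent up to an absolute factor. A substantially better guarantee
requires stronger assumptions, whatever estimator is used.

The slow distributions are specially constructed, and we make no claim that
they are typical. We have not tried to bring $c_1$ and $c_2$ close
together. The upper bound is proved for the minimum distance estimator,
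with no claim of computational efficiency, and we do not assert it for the
least squares procedure of \cite{KAMT:2004}.

%=======================================================================

\end{document}
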